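# Non-Trivial Proofs of Uniformity and of Collision Bounds Require Linear Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Herman and Rothblum showed that, for several properties of distributions over $[N]$ with strictly sublinear testers, an honest prover needs $\Omega(N)$ samples to be of any use to the verifier. Could a short, carefully computed summary of the distribution replace those samples?

We show that it cannot, for their two central examples. We let the prover hold arbitrary information about the distribution, fixed before the interaction begins, and take the distance parameter $\varepsilon$ below a suitable constant.

- To prove uniformity over a subset, either the verifier draws $\Omega(N^{2/3})$ samples or the prover knows $\Omega(N)$ bits.
- To prove $\|D\|_k\le\alpha/N^{1-1/k}$, for constants $k\ge2$, $\alpha>1$ and for $\varepsilon\ge N^{-1/3}$, either the verifier draws $\Omega(N^{1-1/k}\varepsilon^{-2/k})$ samples or the prover knows $\Omega(N\log(1/\varepsilon))$ bits.

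For constant $\varepsilon$ the sample bounds match stand-alone testing, while that many bits suffice for a verifier with $O(\sqrt N)$ samples. In particular, we obtain optimal lower bounds on the length of non-interactive proofs.

## 1 Introduction

In a proof system for a distribution property, an untrusted prover tries to convince a verifier, who draws few samples, that an unknown distribution $D$ over $[N]$ has the property [CG18]. Every label-invariant property can be verified with $\tilde O(\sqrt N)$ samples and communication when $\varepsilon$ is constant [HR23]. The honest prover in that protocol essentially learns $D$.

Herman and Rothblum [HR25] showed that this cost is inherent for some properties that are much easier to test than to learn. Their proof simulates the prover's samples. It does not apply to a prover that holds a sketch of $D$, a small trained model, or a hash of the support. Such a summary could be computed from unlimited data and tailored to the protocol. We ask how much the honest prover must *know*, whatever form its knowledge takes.

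### 1.1 Our Results

We give the honest prover a random string $W$ whose law depends arbitrarily on $D$. The string is drawn before the interaction, and it is the prover's only access to $D$. Rounds, communication and running time are unrestricted (Definition 3.1). We measure knowledge by the mutual information between $W$ and a random input $\mathbf D$.

Our first result concerns uniformity over an unknown subset, which takes $\Theta(N^{2/3})$ samples to test for constant $\varepsilon$ [BC17].

**Theorem 1.1 (Uniformity over a subset).** *There are constants $c,\varepsilon_0>0$ such that, for all large $N$, there is a random distribution $\mathbf D$, uniform over at least $N/2$ elements of $[N]$, for which the following holds. Every proof system for uniformity over a subset with distance parameter $\varepsilon\le\varepsilon_0$ satisfies at least one of these conditions:*

- *The verifier draws at least $cN^{2/3}$ samples.*
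- *The honest prover's knowledge satisfies $I(\mathbf D;W)\ge cN$.*

**Lower bound for $k$-collision probabilities.** Let $\mathcal L^k(N,\alpha)$ be the set of distributions over $[N]$ with $\|D\|_k\le\alpha/N^{1-1/k}$. For constant $\varepsilon$ it can be tested with $O(N^{1-1/k})$ samples [AOST17].

**Theorem 1.2 ($k$-collision probability).** *For every integer $k\ge2$ and every $\alpha>1$ there are $c,\varepsilon_0,B>0$ for which the following holds. For all large $N$ and all $\varepsilon\in[N^{-1/3},\varepsilon_0]$, there is a random $\mathbf D\in\mathcal L^k(N,\alpha)$, with all probabilities at most $B/N$, such that every proof system for $\mathcal L^k(N,\alpha)$ with distance parameter $\varepsilon$ satisfies at least one of these conditions:*

- *The verifier draws at least $cN^{1-1/k}\varepsilon^{-2/k}$ samples.*
- *The honest prover's knowledge satisfies $I(\mathbf D;W)\ge cN\log(1/\varepsilon)$.*

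**Consequences.** Each sample from $\mathbf D$ carries $O(1)$ bits, because its relative entropy from uniform is bounded. So, for small constant $\varepsilon$, our theorems imply Theorems 1.1 and 1.2 of [HR25]. They also bound the memory of a prover that preprocesses any amount of data.

Taking $W$ to be a non-interactive (MA) proof, they bound proof length. For $k\ge3$ and constant $\varepsilon$, any useful proof is polynomially longer than the entire sample that a tester would read.

**Tightness.** The bounds on knowledge are optimal. As observed in [CG18], the prover can describe $D$, and the verifier can test the description with $O(\sqrt N/\varepsilon^2)$ samples. For uniformity the description takes $N$ bits.

In general, round each probability up to a multiple of $c'\varepsilon^2/N$ and normalize. The result $\tilde D$ takes $O(N\log(1/\varepsilon))$ bits and satisfies $\chi^2(D,\tilde D)\le c'\varepsilon^2$. For small $c'$, the tester of [ADK15] distinguishes this case from $\delta_{TV}(D,\tilde D)\ge\varepsilon/2$ with $O(\sqrt N/\varepsilon^2)$ samples.

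It is also necessary that $W$ be fixed in advance. In [HR23], a prover who consults $D$ after reading the verifier's message needs only the $\tilde O(\sqrt N)$ bits of its answer.

**Comparison to other lower bounds.** The closest work is [HR25]. For MA proofs, Chiesa and Gur [CG18] showed that proof length times verifier sample complexity is at least the testing complexity, up to a constant. For uniformity over a subset and an $O(\sqrt N)$-sample verifier, this gives length $\Omega(N^{1/6})$. Theorem 1.1 gives $\Omega(N)$, and does so for every $o(N^{2/3})$-sample verifier.

Jeronimo *et al.* [JMSW24] prove sample–length tradeoffs for support size. Cheap provers do exist for certain specially constructed properties [GR25], so no such theorem holds for all properties.

## 2 Technical Overview

If $W$ carries little information, then a single value of $W$ makes the verifier accept a dense set of yes-instances. Fix that value, and let $F(q)$ be the acceptance probability when element $x$ has weight $q_x$. We must find a no-instance on which $F$ is large. The dense set may be an error-correcting code, so we cannot assume that any part of the domain can be changed freely.

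**Uniformity.** We choose a prior on the dense set that maximizes entropy minus a penalty for what a sample reveals. Optimality gives a Poincaré inequality. We show that, under this inequality, $o(N^{2/3})$ samples detect only the prior's mean and covariance. We then construct a log-concave prior on no-instances with the same mean and covariance.

The objective is a form of the information bottleneck [TPB99], and its use is in the spirit of the measure decompositions of Austin [Aus18] and Eldan [Eld20]. The passage from information contraction to variance contraction is classical [AG76].

**Collisions.** The function $F$ must drop when $\sum_x q_x^k$ increases. So near each accepted instance there is a point where $-\partial_xF$ is essentially proportional to $q_x^{k-1}$. We find this point by penalized maximization, as in Ekeland's principle [Eke74].

Next, given a small auxiliary sample, $\partial_xF$ is close to a polynomial of degree $k-2$. This step resembles higher-order bias correction in statistics [RLTV08].

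Finally, polynomials of degree $k-2$ cannot imitate most of the functions $q_x^{k-1}$ on a dense set. This is a dimension count in the style of Smolensky [Smo87], made robust by Schumacher's typical-subspace argument [Sch95].

## 3 Preliminaries

Logarithms are natural, and $h$ is the binary entropy function.

**Definition 3.1 (Proof system).** A proof system for $\Pi$ with distance parameter $\varepsilon$ consists of a verifier that draws at most $s$ samples, prover strategies $P(w)$ indexed by strings, and a law of a string $W$ for each $D\in\Pi$. Given $D$, the string $W$ is independent of the verifier's coins and samples.

- **Completeness.** If $D\in\Pi$, the verifier accepts $P(W)$ with probability at least $2/3$.
- **Soundness.** If $\delta_{TV}(D,\Pi)\ge\varepsilon$, the verifier accepts every prover with probability at most $1/3$.

**Poisson sampling.** For $q\in\mathbb R_{\ge0}^n$, let $S\sim\mathrm{Poi}(\rho q)$ have independent Poisson coordinates with means $\rho q_x$. If $f:\mathbb N^n\to\mathbb R$ has polynomial growth, we call $G(q)=\mathbb E f(S)$ its *mean function at rate $\rho$*. We use three standard facts.

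1. $\partial_xG$ is the mean function of $\rho\,(f(S+e_x)-f(S))$, and $q_xG$ is the mean function of $S_xf(S-e_x)/\rho$.
2. By subsampling, $G$ is also a mean function at every larger rate.
3. Parseval's identity for Charlier polynomials states that

$$\mathbb E f(S)^2=\sum_{r\ge0}\rho^{-r}\mathcal E_r(G,q),\qquad \mathcal E_r(G,q):=\sum_{|\beta|=r}\frac{q^\beta\,(\partial^\beta G(q))^2}{\beta!}.\tag{1}$$

Here $\beta$ is a multi-index. The terms with $r\ge1$ sum to $\operatorname{Var}f(S)$.

Write $D_q=q/\|q\|_1$.

**Claim 3.2.** *Suppose $s\le\rho N/4$ and $\rho N$ is large. For each $w$ there is a $[0,1]$-valued function whose mean function $F_w$ at rate $\rho$ satisfies the following whenever $\|q\|_1\ge N/2$. If $D_q$ is $\varepsilon$-far from $\Pi$, then $F_w(q)\le2/5$. If $D_q\in\Pi$, then $\Pr_W[F_W(q)\ge1/2]\ge0.3$.*

*Proof.* With probability at least $0.99$, the counts $S$ contain $s$ or more samples. Order them randomly and run the verifier against $P(w)$. Then $F_w(q)$ is within $0.01$ of the acceptance probability on $D_q$, and soundness gives the first assertion. For $D_q\in\Pi$, the acceptance probability has mean at least $2/3$ over $W$. It is therefore at least $0.51$ with probability at least $0.3$. ∎

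**Claim 3.3.** *Let $a\sim\pi$ and $I(a;U)\le b$. If sets $A_u$ satisfy $\Pr[a\in A_U]\ge p$, then $\pi(A_u)\ge e^{-(b+1)/p}$ for some $u$.*

*Proof.* If $a$ and $U$ were independent, the event would have probability $p_0=\mathbb E\,\pi(A_U)$. Data processing gives $b\ge p\log(1/p_0)-\log2$. ∎

## 4 Formal Proof: Uniformity over a Subset

In this section $C$ denotes absolute constants that do not depend on $\tau$. The parameter $\tau\ge1$ is a sufficiently large absolute constant. For a random vector $q$, put $[G]_r=\mathbb E\,\mathcal E_r(G,q)$.

**Definition 4.1.** A prior on $q\in\mathbb R^n$ is *regular* if each coordinate lies in $\{0\}\cup[1/2,2]$, each coordinate is zero with probability at most $1/8$, and every mean function $G$ of rate at most $\tau$ satisfies

$$\operatorname{Var}G(q)\le\sum_{r\ge1}\tau^{-r}[G]_r.\tag{2}$$

Applying (2) to linear functions shows that the covariance matrix has norm at most $2$.

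### 4.1 Few Samples See Only Two Moments

Draw $q$ from the prior and $S\sim\mathrm{Poi}(\rho q)$. Let $a_x(S)=\mathbb E[q_x\mid S]$, defined as $0$ on values of $S$ with probability zero. Let $\ell_x(S)$ be the least-squares affine predictor of $q_x$. The function $\ell_x$ depends only on $\rho$ and on the prior's mean and covariance.

**Lemma 4.2.** *If the prior is regular, $n$ is large and $n\rho^3\le1$, then $\mathbb E(a_x-\ell_x)^2\le C\rho^2$ for every $x$.*

*Proof.* Let $R=a_x-\ell_x$, let $v=\mathbb ER^2$, and let $g$ be the mean function of $R$. Since $R$ is orthogonal to affine functions, $\mathbb Eg=0$ and $v=\mathbb E[Rq_x]=\operatorname{Cov}(g,q_x)$. Hence $v^2\le\operatorname{Var}g$. By (1), $[g]_r\le\rho^rv$, so (2) gives

$$\operatorname{Var}g\le\sum_y\mathbb E\,q_y(\partial_yg)^2+2\rho^2v.$$

Orthogonality also gives $0=\mathbb E[RS_y]=\mathbb E\,q_y(\rho g+\partial_yg)$. Thus $\mathbb E\,q_y\partial_yg=-\rho\operatorname{Cov}(q_y,g)$. We also have

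$$\mathbb E\,q_yG^2\le\frac{(\mathbb E\,q_yG)^2}{\mathbb Eq_y}+2\operatorname{Var}G\ \text{ for every }G,\qquad\sum_y\operatorname{Cov}(q_y,g)^2\le2\operatorname{Var}g.$$

Put $A_r=\sum_y[\partial_yg]_r$. Combining these facts and applying (2) to each $\partial_yg$ yields

$$\operatorname{Var}g\le C\rho^2\operatorname{Var}g+2\rho^2v+2\sum_{r\ge1}A_r.\tag{3}$$

*Large $r$.* Up to an additive constant, $\partial_yg$ is the mean function of a function bounded by $2\rho$. So $A_r\le4n\rho^{r+2}\le4\rho^{r-1}$ for $r\ge1$, and $\sum_{r\ge5}2^rA_r\le C\rho^4$.

*Small $r$.* The difficulty is that (1) does not control derivatives at zero coordinates. Fix $y$, write $G=\partial_yg$, and for $1\le|\beta|=r\le4$ let $u_\beta=q^\beta\partial^\beta G$. Then $[G]_r\le C\sum_\beta\mathbb Eu_\beta^2$. Since $\Pr[q_y=0]\le1/8$,

$$\mathbb E\big[\mathbf 1_{q_y=0}\,u_\beta^2\big]\le\tfrac14\mathbb Eu_\beta^2+2\operatorname{Var}u_\beta,\qquad\text{so}\qquad\mathbb Eu_\beta^2\le3\,\mathbb E\,q_yu_\beta^2+3\operatorname{Var}u_\beta.$$

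Summed over $y$ and $\beta$, the terms $\mathbb E\,q_yu_\beta^2$ total at most $C[g]_{r+1}\le C\rho^2v$.

For the variances we apply (2). By Leibniz's rule, $\partial^\omega u_\beta$ is a sum of at most $16$ terms $q^{\beta-\omega'}\partial^\gamma G$, with coefficients at most $24|\omega|^4$. Here $\omega'\le\beta$, $\omega'\le\omega$ and $\gamma=\beta+\omega-\omega'$. These indices satisfy

$$|\gamma|\ge\max(r,|\omega|),\qquad q^\omega q^{2(\beta-\omega')}\le16q^\gamma,\qquad1/\omega!\le|\gamma|^4/\gamma!.$$

Each $\gamma$ arises from at most $16|\gamma|^4$ triples $(\beta,\omega,\omega')$. Bounding powers of $|\gamma|$ by $C2^{|\gamma|}$, we get

$$\sum_{|\beta|=r}\operatorname{Var}u_\beta\le\frac C\tau\sum_{j\ge r}2^j[G]_j.$$

Therefore $\sum_{r=1}^4A_r\le C\rho^2v+(C/\tau)\sum_{j\ge1}2^jA_j$. For large $\tau$, the terms with $j\le4$ can be absorbed on the left. Hence $\sum_{r\ge1}A_r\le C(\rho^2v+\rho^4)$.

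Now (3) gives $v^2\le\operatorname{Var}g\le C(\rho^2v+\rho^4)$, so $v\le C\rho^2$. ∎

**Lemma 4.3.** *Let $\mu,\nu$ be regular priors with the same mean and covariance, with $\nu$ supported on $[1/2,2]^n$. If $n$ is large and $n\rho^3\le1$, their laws of $S$ are at total variation distance at most $C\sqrt{n\rho^3}$.*

*Proof.* Let $P,Q$ be the two laws, and let $a_x,b_x$ be the posterior means. Directly from the Poisson formula,

$$\frac{d}{d\rho}P(S)=P(S)\sum_x\Big(\frac{S_x}\rho-a_x(S)\Big),\qquad\frac{S_x+1}\rho P(S+e_x)=P(S)a_x(S),$$

and likewise for $Q$. Let $\Phi(P,Q)=PQ/(P+Q)$, which is homogeneous of degree one. Then

$$\begin{aligned}-\frac d{d\rho}\sum_S\Phi(P,Q)&=\sum_{S,x}\big(\Phi_PPa_x+\Phi_QQb_x-\Phi(Pa_x,Qb_x)\big)\\&=\sum_{S,x}\frac{P^2Q^2(a_x-b_x)^2}{(P+Q)^2(Pa_x+Qb_x)}\le2\sum_{S,x}\min(P,Q)(a_x-b_x)^2,\end{aligned}$$

using $b_x\ge1/2$. The two priors share the predictor $\ell_x$, so Lemma 4.2 bounds the last sum by $Cn\rho^2$. Integrating from rate $0$,

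$$\sum_S\frac{(P-Q)^2}{P+Q}=2-4\sum_S\Phi(P,Q)\le Cn\rho^3.$$

The Cauchy–Schwarz inequality finishes the proof. ∎

### 4.2 The Two Priors

**Lemma 4.4.** *Let $A\subseteq\{0,1\}^N$ consist of vectors with exactly $z$ zeros, and suppose $\log|A|\ge(8\tau+8)z$. There is a prior $\mu$ on $A$ that is regular once its identically zero coordinates are deleted. Its covariance $\Sigma$ satisfies $\|\Sigma\|\le1/(4\tau)$ and $\operatorname{tr}\Sigma\ge z^2/(4N)$.*

*Proof.* For $X\sim\mu$, let $m_x=\mathbb EX_x$ and $T\sim\mathrm{Poi}(4\tau X)$. The function $\chi(m)=\min\{2h(m),7(1-m)\}$ is concave and equals $2h$ on $[0,7/8]$. Choose $\mu$ on $A$ to maximize the continuous function

$$\Psi(\mu)=H(X)-2I(X;T)-\sum_x\chi(m_x).$$

Comparing the law of $T$ given $X$ with $\mathrm{Poi}(4\tau\mathbf1)$ gives $I(X;T)\le4\tau z$. Also $\sum_x\chi(m_x)\le7z$. So the uniform prior on $A$ has $\Psi\ge z$, and the maximizer has $H(X)\ge z$. Consequently

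$$z\le\sum_xh(m_x)\le2\sum_x\sqrt{\Sigma_{xx}}\le2\sqrt{N\operatorname{tr}\Sigma}.$$

Let $U$ be any finite-valued randomized function of $X$, independent of $T$ given $X$. Conditioning on $U$ cannot increase $\Psi$, so

$$I(U;X)-2I(U;T)\ge\sum_x\big(\chi(m_x)-\mathbb E\,\chi(\mathbb E[X_x\mid U])\big).$$

Every summand on the right is nonnegative. Taking $U=X_x$ gives $h(m_x)\ge\chi(m_x)$. Hence $m_x=0$ or $m_x\ge7/8$.

Next let $\mathbb EG(X)=0$, and take a bit $U$ with $\Pr[U=1\mid X]=(1+\theta G(X))/2$. Letting $\theta\to0$ in $I(U;T)\le I(U;X)/2$ gives $\operatorname{Var}\mathbb E[G\mid T]\le\frac12\operatorname{Var}G$. If $G$ is the mean function of $f(T)$, then

$$\operatorname{Var}G=\operatorname{Cov}(f,\mathbb E[G\mid T])\le\sqrt{\operatorname{Var}f\cdot\operatorname{Var}G/2}.$$

Thus $2\operatorname{Var}G\le\operatorname{Var}f=\operatorname{Var}G+\mathbb E\operatorname{Var}(f\mid X)$. By (1), this is (2) with $4\tau$ in place of $\tau$. Linear $G$ gives the bound on $\|\Sigma\|$. ∎

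We use two facts about log-concavity. Marginals of log-concave functions are log-concave [Pré73]. If a density $e^{-V}$ on an open convex set has $\nabla^2V\succeq K^{-1}\succ0$, then $\operatorname{Var}f\le\mathbb E\langle\nabla f,K\nabla f\rangle$ for smooth $f$ [BL76].

**Lemma 4.5.** *Let $m\in[7/8,1]^n$ and $0\preceq\Sigma\preceq I/(4\tau)$. There is a regular prior $\nu$ on $[1/2,2]^n$ with mean $m$ and covariance $\Sigma$. It satisfies $\operatorname{Var}G\le\mathbb E\|\nabla G\|^2/(2\tau)$ for all smooth $G$.*

*Proof.* Let $U(t)=-4\log\cos(2\pi t)$ for $|t|<1/4$, and $U(t)=\infty$ otherwise. For a matrix $I\preceq K\preceq2I$, let $y$ have density proportional to $e^{-V}$, where

$$V(y)=\tfrac12y^\top K^{-1}y+\sum_xU\big((\Sigma^{1/2}y)_x\big).$$

By symmetry $\mathbb Ey=0$, and by [BL76] $\operatorname{Cov}y\preceq K$.

Unless it is identically zero, $t=(\Sigma^{1/2}y)_x$ has density proportional to $e^{-U}$ times an even log-concave function. That function is nonincreasing in $|t|$, while $U''$ is increasing in $|t|$. In either case,

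$$\mathbb EU''(t)\le\kappa:=\frac{\int U''e^{-U}}{\int e^{-U}}<\infty.$$

Take $\tau\ge\kappa$. Then $\mathbb E\nabla^2V\preceq K^{-1}+I/4$. Integration by parts gives $\mathbb E[y\nabla V^\top]=I$ and $\mathbb E[\nabla V\nabla V^\top]=\mathbb E\nabla^2V$. By Cauchy–Schwarz,

$$\operatorname{Cov}y\succeq(K^{-1}+I/4)^{-1}\succeq K-I.$$

The continuous map $K\mapsto I+K-\operatorname{Cov}y$ therefore preserves $\{I\preceq K\preceq2I\}$. Brouwer's theorem gives a $K$ with $\operatorname{Cov}y=I$.

Let $\nu$ be the law of $m+\Sigma^{1/2}y$. The variance bound follows from [BL76]. It implies (2) because $q_x\ge1/2$. ∎

**Proof of Theorem 1.1.** Let $\eta=e^{-8\tau-9}$ and $z=\lfloor\eta N\rfloor$. Let $\mathbf D=D_X$, where $X\in\{0,1\}^N$ is uniform among vectors with $z$ zeros. Put $\rho=c_1N^{-1/3}$ for a small constant $c_1$. Suppose that $s\le\rho N/4$ and $I(\mathbf D;W)\le z/5$.

By Claims 3.2 and 3.3, there is a $w$ such that $F_w\ge1/2$ on a set $A$ of these vectors with

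$$\log|A|\ge\log\binom Nz-z\ge(8\tau+8)z.$$

Take $\mu$ from Lemma 4.4. Take $\nu$ from Lemma 4.5 on the $n\ge N-z$ surviving coordinates, with the others kept at zero.

We claim that $D_q$ is far from every uniform distribution for most $q\sim\nu$. Let $Y=\sum_x(q_x-\bar q)^2$, where both the sum and the average $\bar q$ are over the surviving coordinates. Then $\mathbb EY\ge\operatorname{tr}\Sigma-\|\Sigma\|=\Omega(N)$, and $\operatorname{Var}Y=O(N)$ by Lemma 4.5. So $Y=\Omega(N)$ with probability $1-o(1)$.

For any $t>0$, let $t'$ be its nearest point in $[1/2,2]$. Each surviving coordinate has $\min(q_x,|q_x-t|)\ge\frac29(q_x-t')^2$. Hence $\|q-t\mathbf1_E\|_1\ge\frac29Y$ for every $E\subseteq[N]$. Since $\|q\|_1\le2N$, the claim holds with some constant distance $\varepsilon_0$.

It follows that $\mathbb E_\mu F_w\ge1/2$ and $\mathbb E_\nu F_w\le2/5+o(1)$. For small $c_1$, this contradicts Lemma 4.3. ∎

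## 5 Formal Proof: $k$-Collision Probabilities

Fix $k\ge2$. Implicit constants in Section 5.1 depend only on $k$.

### 5.1 One Test Certifies Few Instances

**Lemma 5.1.** *Let $F$ be the mean function of a $[0,1]$-valued function at rate $\rho$, and let $\tau\ge8\rho$. For each $T\in\mathbb N^n$ there are polynomials $R_1^T,\dots,R_n^T$ of degree at most $k-2$ such that, for every positive vector $q$,*

$$\mathbb E_{T\sim\mathrm{Poi}(\tau q)}\sum_xq_x\big(R_x^T(q)-\partial_xF(q)\big)^2\le\tau(8\rho/\tau)^k.$$

*Proof.* For $u\in\mathbb R^n$, define an operator that is affine in $u$:

$$(L_uf)(T)=\sum_y\Big(T_y\big(f(T)-f(T-e_y)\big)-\tau u_y\big(f(T+e_y)-f(T)\big)\Big).$$

If $f$ has mean function $G$ at rate $\tau$, then $L_uf$ has mean function $\sum_y(q_y-u_y)\partial_yG(q)$. Thus $L_u$ multiplies the order-$r$ Taylor coefficients of $G$ at $u$ by $r$.

Let $p(r)=\prod_{i=1}^{k-2}(1-r/i)$. Then $p(0)=1$, $p$ vanishes at $1,\dots,k-2$, and $|p(r)|\le2^r$ for integers $r\geq0$. Choose $f_x$ with mean function $\partial_xF$ at rate $\tau$, and set $R_x^T(u)=(p(L_u)f_x)(T)$. This has degree at most $k-2$ in $u$.

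At $u=q$ its expectation is $\partial_xF(q)$. By (1), its variance is $\sum_{r\ge k-1}p(r)^2\tau^{-r}\mathcal E_r(\partial_xF,q)$. Since $\sum_xq_x\mathcal E_r(\partial_xF,q)=(r+1)\mathcal E_{r+1}(F,q)$, the quantity in the lemma is at most

$$\tau\sum_{j\ge k}(8/\tau)^j\mathcal E_j(F,q)\le\tau(8\rho/\tau)^k\sum_j\rho^{-j}\mathcal E_j(F,q).$$

The last sum is at most $1$, by (1). ∎

**Lemma 5.2.** *There are a distribution $\pi$ on $[k]$ and a constant $\eta>0$ for which the following holds for large $n$. Let $R_1,\dots,R_n$ be polynomials in $n$ variables of degree at most $k-2$, and let $A\subseteq[k]^n$. Suppose each $a\in A$ has a point $y(a)\in\mathbb R^n$ such that, for all but $\eta n$ indices $x$,*

$$|y_x(a)-a_x|\le\eta\qquad\text{and}\qquad|R_x(y(a))-a_x^{k-1}|\le\eta.$$

*Then $\pi^n(A)<e^{-\eta n}$.*

*Proof.* Let $p_0,\dots,p_{k-1}$ be the orthonormal polynomials for counting measure on $[k]$. Put

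$$d_i=\min(i,k-2),\qquad\Gamma=\sum_i3^{-d_i}=\tfrac32+\tfrac12\,3^{2-k},\qquad w_i=3^{-d_i}/\Gamma.$$

Define $\pi(z)=\sum_iw_ip_i(z)^2$. The vectors $\psi(z)=\big(\sqrt{w_i/\pi(z)}\,p_i(z)\big)_i$ have unit length, and $\mathbb E_\pi\psi\psi^\top=\operatorname{diag}(w)$.

Suppose $\pi^n(A)\ge e^{-\eta n}$. By pigeonholing, there are a set $J$ of $m=n-\lfloor\eta n\rfloor$ indices and a set $A'\subseteq A$ of measure at least $e^{-(\eta+h(\eta))n}$ such that both inequalities hold for all $x\in J$ and $a\in A'$.

Let $P_{x,i}(y)$ be $p_i(y_x)$, with the monomial $y_x^{k-1}$ replaced by $R_x(y)$ when $i=k-1$. Its degree is at most $d_i$. For $a\in A'$ and $x\in J$, the vector

$$\tilde\psi_x(a)=\big(\sqrt{w_i/\pi(a_x)}\,P_{x,i}(y(a))\big)_i$$

is within $C\eta$ of $\psi(a_x)$, where $C=C(k)$. Put $\Psi(a)=\bigotimes_{x\in J}\psi(a_x)$ and $\tilde\Psi(a)=\bigotimes_{x\in J}\tilde\psi_x(a)$.

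Fix $t>0$ with $\frac32\cdot9^t<\Gamma$, and let $\bar d=\sum_iw_id_i$. Call a tensor index $(i_x)_{x\in J}$ *typical* if $|\sum_xd_{i_x}-\bar dm|\le tm$. Let $\Lambda$ be the projection onto the typical coordinates. Let $Q$ be the orthogonal projection onto the span of $\{\Lambda\tilde\Psi(a):a\in A'\}$.

Each $\Lambda\tilde\Psi(a)$ is a scalar multiple of a value of one fixed vector-valued polynomial, of degree at most $(\bar d+t)m$. Counting monomials with the identity $\sum_\beta3^{-|\beta|}=(3/2)^n$ gives

$$\operatorname{rank}Q\le3^{(\bar d+t)m}(3/2)^n.$$

Under $\pi^n$ we have $\mathbb E\Psi\Psi^\top=\operatorname{diag}(w)^{\otimes m}$. The typical entries of this matrix are at most $3^{-(\bar d-t)m}\Gamma^{-m}$, and Hoeffding's inequality bounds the sum of the others. Thus

$$\mathbb E\big[\|Q\Psi\|^2+\|(I-\Lambda)\Psi\|^2\big]\le9^{tm}(3/2)^n\Gamma^{-m}+2e^{-2t^2m/k^2}\le3e^{-\kappa n}$$

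for all small $\eta$, where $\kappa>0$ depends only on $k$.

On the other hand, for $a\in A'$,

$$(1-C\eta)^m\le\langle\Psi,\tilde\Psi\rangle=\langle Q\Psi+(I-\Lambda)\Psi,\tilde\Psi\rangle\le\big(\|Q\Psi\|^2+\|(I-\Lambda)\Psi\|^2\big)^{1/2}(1+C\eta)^m.$$

So the same expectation is at least $e^{-(h(\eta)+O(\eta))n}$. This is a contradiction for small $\eta$. ∎

For $q\in\mathbb R^n$, write $M(q)=\frac1{kn}\sum_xq_x^k$.

**Proposition 5.3.** *There is a $\delta\in(0,1/2)$ for which the following holds for large $n$. Let $q^0\in\mathbb R^n$ and $\sigma>0$ satisfy $q^0+\sigma[0,k+1]^n\subseteq[1,2]^n$. Suppose*

$$n^{-2/5}\le\xi\le\delta\sigma^k\qquad\text{and}\qquad n\rho^k\xi^2\le\delta.$$

*Let $F$ be the mean function of a $[0,1]$-valued function at rate $\rho$. Call $a\in[k]^n$ certified if there is a point $q^a=q^0+\sigma y^a$, with $\|y^a-a\|_\infty\le\delta$, such that:*

- *$F(q^a)\ge1/2$;*
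- *$F(q)\le2/5$ for all $q\in[1,2]^n$ with $\|q\|_1=\|q^a\|_1$ and $M(q)\ge M(q^a)+\xi$.*

*Then the certified set has $\pi^n$-measure less than $e^{-\delta n}$.*

*Proof.* Suppose otherwise. Note that the hypotheses force $\rho=o(1)$ and $n^{-1}\le\sigma\le1$.

**A nearby critical point.** For certified $a$, write $q=q^0+\sigma y$ and maximize

$$\Phi(y)=F(q)+\frac{M(q)-M(q^a)}{20\xi}-\frac{\|y-y^a\|_2^2}{\delta n}$$

over $y\in[0,k+1]^n$ with $\|q\|_1=\|q^a\|_1$ and $M(q)\le M(q^a)+\xi$. Let $y(a)$ be a maximizer, with corresponding point $q(a)$.

The maximum is at least $\Phi(y^a)\ge1/2$. This exceeds $2/5+1/20$, so the constraint on $M$ is slack. It also implies $\|y(a)-y^a\|_2^2\le\delta n$. Hence all but $\sqrt\delta\,n$ coordinates satisfy $|y_x(a)-y_x^a|\le\delta^{1/4}$.

These coordinates are interior to $[0,k+1]$, and mass can be moved between any two of them. So $\partial\Phi/\partial y_x$ takes a common value on them. Multiply this value by $20\xi n/\sigma^k$, call the result $\lambda(a)$, and put $K=20\xi n/\sigma^{k-1}$. We obtain

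$$K\partial_xF(q)+(q_x/\sigma)^{k-1}-\frac{40\xi}{\delta\sigma^k}(y_x-y_x^a)=\lambda(a).$$

Write $(q_x/\sigma)^{k-1}=y_x^{k-1}+\ell_x(y_x)$, where $\ell_x$ has degree at most $k-2$ and does not depend on $a$. Let $\tilde\lambda$ be $\lambda(a)$ rounded to a multiple of $\delta$. On the coordinates above,

$$a_x^{k-1}=\tilde\lambda-\ell_x(y_x(a))-K\partial_xF(q(a))+O(\delta^{1/4}).\tag{4}$$

Since $|\partial_xF|\le\rho$, the number $\tilde\lambda$ takes only $n^{O(1)}$ values.

**Replacing the gradient by polynomials.** Draw $a$ from $\pi^n$ conditioned on being certified. Let $\zeta=\delta^{1/(2k)}$ and $\tau=\zeta/\sigma^2$, and draw $T\sim\mathrm{Poi}(\tau q(a))$. Comparison with $\mathrm{Poi}(\tau q^0)$ gives

$$I(a;T)\le\tau\,\mathbb E\sum_x\frac{(q_x(a)-q_x^0)^2}{q_x^0}=O(\zeta n).$$

Hence $I(a;T,\tilde\lambda)=O(\zeta n+\log n)$. By Lemma 5.1,

$$\mathbb E\sum_xK^2\big(R_x^T(q(a))-\partial_xF(q(a))\big)^2\le400\cdot8^k\,n\,(n\rho^k\xi^2)\,\zeta^{1-k}=O(\sqrt\delta\,n).$$

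With probability at least $1/2$, the sum is at most twice this bound. In that event, all but $O(\delta^{1/4}n)$ summands are at most $\delta^{1/4}$.

By Claim 3.3, for some fixed $(T,\tilde\lambda)$, the certified $a$ that have this value of $\tilde\lambda$ and satisfy this bound form a set of $\pi^n$-measure at least $e^{-O(\zeta n+\log n)}$. Define

$$R_x(y)=\tilde\lambda-\ell_x(y_x)-KR_x^T(q^0+\sigma y).$$

By (4), each such $a$ has $R_x(y(a))=a_x^{k-1}+O(\delta^{1/8})$ and $y_x(a)=a_x+O(\delta^{1/4})$ for all but $O(\delta^{1/4}n)$ indices. For small $\delta$, this contradicts Lemma 5.2. ∎

### 5.2 Proof of Theorem 1.2

Constants may now depend on $\alpha$ as well. Let $m(D)=\frac1N\sum_x(ND(x))^k$, so that the property is $m(D)\le\alpha^k$.

**The random input.** Let $n=\lfloor\theta N\rfloor$ for a small constant $\theta$, and let $\xi=C_1\varepsilon$ for a large constant $C_1$. Put $r=\delta/(2k+2)$, and let $L$ be the largest integer with $\xi\le\delta r^{kL}$. For small $\varepsilon_0$, we have $L=\Omega(\log(1/\varepsilon))$. Draw independent $a^1,\dots,a^L\sim\pi^n$ and set

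$$q=\mathbf1+\sum_{j=1}^Lr^ja^j\in[1,2]^n.$$

We append a fixed vector $v\in[0,B_0]^{N-n}$, where $B_0=4\alpha^k$, such that

$$\mathbb E\|(q,v)\|_1=N\qquad\text{and}\qquad\tfrac1N\mathbb E\|(q,v)\|_k^k=\alpha^k-\varepsilon.$$

To see that $v$ exists, consider vectors satisfying the first equation. The constant vector gives a $k$-th moment of at most $1+2^k\theta$. A vector spread evenly over $\lceil(N-n)/B_0\rceil$ coordinates gives at least $(1-O(\theta)-o(1))B_0^{k-1}$. For small $\theta$ and $\varepsilon_0$, the target lies between these values, so some point of the connecting segment attains it.

Call $q$ *balanced* if $\sum_x q_x$ and $\sum_x q_x^k$ are both within $N^{0.6}$ of their expectations. This has probability $1-o(1)$. If $q$ is balanced and $q'\in[1,2]^n$ has the same sum, then

$$m(D_{(q',v)})=\alpha^k-\varepsilon+\frac{kn}N\big(M(q')-M(q)\big)+O(N^{-0.4}).$$

The error term is $o(\varepsilon)$, so $D_{(q,v)}$ has the property. Let $\mathbf D=D_{(q,v)}$ when $q$ is balanced, and let $\mathbf D$ be uniform otherwise. Its probabilities are at most $2B_0/N$.

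By convexity, every distribution $D'$ satisfies

$$m(D')\ge m(D_{(q',v)})-k(2B_0)^{k-1}\|D'-D_{(q',v)}\|_1.$$

So, for large $C_1$, the condition $M(q')\ge M(q)+\xi$ makes $D_{(q',v)}$ $\varepsilon$-far from the property.

**Each digit costs linear information.** Put $\rho=(\delta/(n\xi^2))^{1/k}$. Suppose the verifier draws $s\le\rho N/4=\Theta(N^{1-1/k}\varepsilon^{-2/k})$ samples. Take the functions $F_w$ of Claim 3.2 and average out the counts on $v$, so that they become mean functions of $q$. With probability at least $1/4$, $q$ is balanced and $F_W(q)\ge1/2$.

Fix $j\le L$. For a value $u=(w,a^1,\dots,a^{j-1})$, apply Proposition 5.3 with

$$F=F_w,\qquad q^0=\mathbf1+\sum_{i<j}r^ia^i,\qquad\sigma=r^j.$$

Let $A_u$ be the certified set, so that $\pi^n(A_u)<e^{-\delta n}$.

Whenever $q$ is balanced and $F_W(q)\ge1/2$, the digit $a^j$ is certified. Indeed, $y^{a^j}=a^j+\sum_{i>j}r^{i-j}a^i$ is within $\delta$ of $a^j$, and the second condition follows from soundness. Claim 3.3 therefore gives

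$$I(a^j;W\mid a^1,\dots,a^{j-1})=I(a^j;W,a^1,\dots,a^{j-1})\ge\delta n/4-1.$$

Finally, $W$ depends on the digits only through $\mathbf D$. By the chain rule,

$$I(\mathbf D;W)\ge L(\delta n/4-1)=\Omega(N\log(1/\varepsilon)).\qquad∎$$
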